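# The Limits of Delayed Aggregation: Optimal Round Complexity down to the Byzantine Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed momentum aggregation survives Byzantine majority rounds by giving a robust aggregator one vector per client, whether fresh or stale. The principle leaves the preprocessing of stale vectors to the designer. We determine the best guarantee that any design can derive from the robustness of the aggregator. For a small robustness coefficient $\kappa$ and any participation rate $p$, the error floor is $\epsilon_*^2=\kappa\zeta^2/(1-\kappa B^2)$ up to rounding. When $\kappa B^2\le1/2$, reaching $\epsilon^2=\epsilon_*^2+\Delta$ takes

$$\Theta\!\left(\frac{LF^0}{\Delta}\left[1+\frac{\kappa}{p}\left(1+B^2+\frac{\zeta^2}{\epsilon^2}+\frac{\sigma^2}{\Delta}\right)\right]\right)$$

rounds. The lower bound allows randomized, nonlinear preprocessing. It rests on showing that an aggregator can hide two independent minorities at once, even when each nearly exhausts its error budget. A one-parameter rule attains the bound. The optimizer DeMoA has the optimal noise term, but its decay of stale momentum is provably suboptimal near the floor.

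## 1 Introduction

In Federated Learning (FL), a server trains a model from gradients computed by many clients (McMahan et al., 2017). Some clients may be Byzantine and send arbitrary messages. The standard defense combines client momentum with a robust aggregator (Karimireddy et al., 2021; 2022). If only a few clients take part in each round, however, the Byzantine ones will sometimes outnumber the others.

Otsuka, Takezawa and Yamada (2025) answer this with *delayed momentum aggregation*. The server caches every client's momentum, preprocesses the stale entries, and aggregates all $n$ of them. Their optimizer DeMoA preprocesses by geometric decay, and its round complexity is $1/p$ times that of full participation.

Two questions remain. How much of the factor $1/p$ belongs to the principle? Which preprocessing is best? The closest lower bound, by Shi et al. (2025), treats full participation and linear updates. It also bounds the error floor and the convergence rate on separate instances, so it does not determine how quickly the floor can be approached.

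**Our Contributions.** We answer both questions under the assumptions of Otsuka et al. (2025).

- We prove a lower bound for every method that uses client data only through an $n$-input robust aggregator. It is tight even when the target error is only slightly above the floor (Theorem 3.3).
- We match it with HoMA (Held Momentum Aggregation). HoMA reaches the optimal floor and breakdown point for every $p$, without an initial round of full participation (Theorem 3.1 and Proposition 3.2).
- We show that DeMoA approaches the floor no faster than $T^{-1/2}$, even with exact gradients. The optimal rate is $T^{-1}$, down to a term of order $\zeta^2/n$ (Proposition 2.6).
- We show that, away from the floor, the coordinate-wise median and trimmed mean already force the same slowdown on linear methods (Proposition 3.4).

## 2 Preliminary

**Notations.** Of the $n$ clients, a set $\mathcal G$ of size $G=(1-\delta)n$ is honest, with $\delta<1/2$. In round $t$, each client joins the sample $\mathcal S_t$ independently with probability $p$. Honest client $i$ has a differentiable loss $f_i$ on $\mathbb R^d$, and $f=\frac1G\sum_{i\in\mathcal G}f_i$. Asymptotic notation hides absolute constants only.

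**Assumption 2.1 (Smoothness).** The gradient of $f$ is $L$-Lipschitz, and $f$ has a minimum $f^*$ with $f(x^0)-f^*\le F^0$.

**Assumption 2.2 (Noise).** Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$.

**Assumption 2.3 (Heterogeneity).** For all $x$,
$$\frac1G\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2+B^2\|\nabla f(x)\|^2.$$

**Problem Definition.** The goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$.

### 2.1 Background: Robust Aggregation

Given entries $m_1,\dots,m_n$, write $\bar m=\frac1G\sum_{i\in\mathcal G}m_i$ and $V=\frac1G\sum_{i\in\mathcal G}\|m_i-\bar m\|^2$.

**Definition 2.4 ($\kappa$-robust aggregator).** An aggregator is $\kappa$-robust if each answer $\hat m$ satisfies
$$\mathbb E\|\hat m-\bar m\|^2\le\kappa\,\mathbb EV.\tag{1}$$
The answer may depend on the instance, the method and the past, but not on future samples or noise.

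This is the $(\delta,c)$-robustness inequality (Karimireddy et al., 2021; Gorbunov et al., 2023) with $\kappa=2c\delta G/(G-1)$. It is the only property of the aggregator used in the analysis of DeMoA. The aggregator in our main lower bound satisfies it on every outcome.

We assume $G\ge9$ and $1/G\le\kappa\le1$. Any rule that tolerates one Byzantine client has $\kappa\ge1/G$ (Allouah et al., 2023a). For $\kappa B^2<1$, define
$$\epsilon_*^2=\frac{\kappa\zeta^2}{1-\kappa B^2}.$$

### 2.2 Background: Delayed Aggregation

DeMoA starts with a full round that sets $m_i^1=\nabla f_i(x^0;\xi_i^1)$. Afterwards it uses
$$m_i^t=(1-\alpha p)m_i^{t-1}+\alpha\,\mathbf 1\{i\in\mathcal S_t\}\,\nabla f_i(x^{t-1};\xi_i^t).$$
Each round ends with $x^t=x^{t-1}-\eta\,\mathrm{Agg}(m_1^t,\dots,m_n^t)$. We allow every update in this scheme to be replaced.

**Definition 2.5 (Delayed aggregation method).** The *public history* consists of the method's random seed, the samples so far, and the aggregator's answers so far.

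1. In each round, each sampled client computes one stochastic gradient at a point determined by its index and the public history.
2. The method then calls the aggregator at most $Q$ times, where $Q$ is arbitrary but independent of $d$. A call has $n$ entries in a Euclidean space of any dimension. Entry $i$ is any function of $i$, the public history and the gradients of client $i$.
3. The output is a function of the public history.

Bucketing counts as part of the aggregator. Let $T^\star(\epsilon)$ be the fewest rounds in which such a method reaches the goal for every instance, dimension and $\kappa$-robust aggregator.

### 2.3 Failure of Geometric Decay near the Floor

In DeMoA, the total weight of a client's gradients is random, with mean one and variance of order $\alpha$. To the aggregator, this fluctuation looks like extra heterogeneity. Lowering $\alpha$ reduces it but slows the method.

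**Proposition 2.6.** *Let $\sigma=B=0$, $p\le1/2$ and $\kappa\zeta^2\le LF^0/2$. Fix $T$, $\alpha\in(0,1]$ and $\eta\le\alpha p/(9L)$. There are an instance and a $\kappa$-robust aggregator for which every DeMoA iterate with $t\le T$ satisfies*
$$\mathbb E\|\nabla f(x^t)\|^2\ge\kappa\zeta^2+\frac14\min\left\{LF^0,\sqrt{\frac{\kappa\zeta^2LF^0}{pT}}\right\}.$$

This range contains the tuning $\eta=\alpha p/(\sqrt{90}L)$ of Otsuka et al. The proof is in Appendix D.

## 3 Proposed Method

### 3.1 Main Idea: Hold or Decay According to the Accuracy

Near the floor, all clients should have equal weight, so stale entries should be held unchanged. Far from the floor, speed matters more. Fresh entries should then be amplified and stale ones decayed.

### 3.2 Algorithm: HoMA

> **Algorithm 1 (HoMA).** Choose $\alpha\in(0,1/p]$. Set $\eta=\alpha p/(10L)$ and $m_i^0=0$. Set $\lambda=1$ if $\alpha\le1$, and $\lambda=(1-\alpha p)/(1-p)$ otherwise. For $t=1,\dots,T$:
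>
> 1. For $i\in\mathcal S_t$, set $m_i^t=\max\{1-\alpha,0\}\,m_i^{t-1}+\alpha\nabla f_i(x^{t-1};\xi_i^t)$.
> 2. For $i\notin\mathcal S_t$, set $m_i^t=\lambda m_i^{t-1}$.
> 3. Set $m^t=\mathrm{Agg}(m_1^t,\dots,m_n^t)$ and $x^t=x^{t-1}-\eta m^t$.
>
> Output a uniformly random point among $x^0,\dots,x^{T-1}$.

**Origin of the rule.** For $\alpha\le1$, this is the variant modeled on MIFA (Gu et al., 2021) that Otsuka et al. consider and reject for its variance. With exact gradients, that variance equals $\alpha^2p(1-p)\|\nabla f_i(x^{t-1})-m_i^{t-1}\|^2$. Their comparison omits the cross term of this square, which is negative when the momentum tracks the gradient.

### 3.3 Theoretical Analysis

#### 3.3.1 Main Result

Upper bounds are proved in Appendix B and lower bounds in Appendix C.

**Theorem 3.1 (Convergence of HoMA).** *Let $\mathcal R=\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2$ and $\bar\kappa=\kappa+168/G$. Under Assumptions 2.1–2.3,*
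$$\mathcal R\le\frac{60LF^0}{\alpha pT}+\begin{cases}\left(\kappa+\frac{168\alpha}G\right)(\zeta^2+B^2\mathcal R)+\alpha\bar\kappa\sigma^2,&\alpha\le1,\\[1mm] \alpha\bar\kappa\left(\zeta^2+\sigma^2+(1+B^2)\mathcal R\right),&\alpha>1.\end{cases}$$

Thus, if $\kappa B^2<1$, a small enough $\alpha$ reaches any $\epsilon>\epsilon_*$. The next statement gives the converse, up to rounding $\kappa$ by $O(1/G)$.

**Proposition 3.2 (Floor and breakdown point).** *Let $1\le h<G$ be an integer with $\kappa':=h/(G-h)\le\kappa$. If $r^2\le LF^0/2$ and $r^2\le\kappa'(\zeta^2+B^2r^2)$, then $T^\star(\epsilon)=\infty$ for every $\epsilon<r$.*

**Theorem 3.3 (Optimal round complexity).** *There is an absolute constant $c_0>0$ with the following property. Let $\kappa\le c_0$ and $\kappa B^2\le1/2$. Let $\epsilon^2=\epsilon_*^2+\Delta\le c_0LF^0$, where $\Delta>0$ and $\Delta\ge\zeta^2/G$. Then, for every $p\in(0,1]$,*
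$$T^\star(\epsilon)=\Theta\!\left(\frac{LF^0}{\Delta}\left(1+\frac\Lambda p\right)\right),\qquad\Lambda:=\kappa\left(1+B^2+\frac{\zeta^2}{\epsilon^2}+\frac{\sigma^2}\Delta\right).$$
*HoMA attains this bound with $\alpha=\min\{1/p,\,1/(5000\Lambda)\}$.*

Away from the floor, familiar aggregators produce the same slowdown. Call a method *linear* if it starts at zero, its queries and output lie in the span of earlier answers, and entry $i$ lies in the span of earlier answers and client $i$'s gradients.

**Proposition 3.4 (Standard aggregators).** *Let $1/n\le\delta\le1/8$ and $\delta(\zeta^2+B^2\epsilon^2)\le\epsilon^2\le c_0LF^0$. Suppose the Byzantine clients merely use zero gradients. Then*
$$\Omega\!\left(\frac{LF^0}{\epsilon^2}\left[1+\frac\delta p\left(1+B^2+\frac{\zeta^2+\sigma^2}{\epsilon^2}\right)\right]\right)$$
*rounds are necessary in each of the following cases.*

*(a) The method is linear. The aggregator is the coordinate-wise median with buckets of size below $1/(2\delta)$, or the coordinate-wise trimmed mean removing $\delta n$ values per side.*

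*(b) The method is any delayed aggregation method. The aggregator zeroes at most $\delta n$ adversarially chosen entries and then takes the trimmed mean removing $2\delta n$ values per side. This rule satisfies (1) with $\kappa=O(\delta)$ for all choices of the honest set simultaneously.*

#### 3.3.2 Discussion

**Comparison to prior works.** For $B=0$, within the range of Theorem 3.3, the optimal error after $T$ rounds is
$$\kappa\zeta^2+\Theta\!\left(\sqrt{\frac{\kappa\sigma^2LF^0}{pT}}+\frac{LF^0}T\left(1+\frac\kappa p\right)+\min\left\{\frac{LF^0}{pT},\sqrt{\frac{\kappa\zeta^2LF^0}{pT}}\right\}\right).$$
This settles each part of the DeMoA guarantee.

- **Noise.** The term $\sqrt{c\delta\sigma^2LF^0/(pT)}$ is optimal for every $p$, even with nonlinear preprocessing.
- **Delay.** With identical clients, $LF^0/(pT)$ improves by a factor of order $\min\{1/p,1/\kappa\}$, and no further.
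- **Floor.** The floor $60c\delta\zeta^2\approx30\kappa\zeta^2$ in their proof improves to $\kappa\zeta^2$. With exact gradients, $p\le1/2$ and $\Delta\le\kappa\zeta^2$, DeMoA needs $\Omega(\kappa\zeta^2/\Delta)$ times the optimal number of rounds. This factor reaches $\Omega(c\delta n)$.
- **Breakdown.** For general $B$, their condition $60c\delta(B^2+\alpha(1-p))<1$ improves to $\kappa B^2<1$.

**Why the approach to the floor needs a new argument.** An aggregator may ignore about $\kappa G$ honest clients. Ignoring a fixed group creates the floor. Ignoring the clients that hold the newest information creates the delay. Near the floor, the first group uses almost the whole allowance, so both groups cannot be ignored.

If the groups' contributions were orthogonal, their squared errors and their variances would both add, and (1) would still hold. Nonlinear preprocessing can align them. Lemma A.1 restores approximate orthogonality by revealing a number of bits that is independent of the dimension. These bits are too few to locate a high-dimensional direction.

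**Cost of the principle.** If $\sigma=\zeta=B=0$ and $\delta\le1/8$, a majority vote over logarithmically many fresh replies recovers each gradient with high probability. With one sampled client per round on average, delayed aggregation is therefore slower by a factor $\delta n$, up to logarithms. Diluting a Byzantine majority also dilutes fresh honest information.

**Scope.** Theorem 3.3 limits what can be guaranteed from (1). It does not cover servers that compare individual replies, and a particular aggregator may have further useful properties. We do not determine the optimal rate when $\Delta<\zeta^2/G$, when $\kappa B^2$ approaches one, or near the floor when $\kappa>c_0$.

## 4 Related Work

**Lower bounds with full participation.** Karimireddy et al. (2022) and Allouah et al. (2023b) establish information-theoretic floors and breakdown points. Shi et al. (2025) let the aggregator be adversarial and obtain the order of the floor and the noise term for linear methods. Ruan et al. (2026) use adversarial rules to prove tight floors for robust SGD with and without momentum. Gaucher et al. (2026) treat aggregation as an inexact gradient oracle. We adopt this viewpoint, and Proposition 3.2 adapts the usual hidden-group argument. The new elements are partial participation, arbitrary preprocessing and a tight bound on the excess over the floor.

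**Partial participation and delayed updates.** Allouah et al. (2024) choose samples large enough to avoid Byzantine majorities. Malinovsky et al. (2024) tolerate such majorities by clipping gradient differences. Both aggregate over the sampled clients and fall outside Definition 2.5. Without Byzantine clients, MIFA (Gu et al., 2021) holds stale updates, and FedStale (Rodio and Neglia, 2024) interpolates between using and discarding them.

**Techniques.** Our chain follows Carmon et al. (2020). Revealing its next link rarely, through a smooth indicator of progress, follows Arjevani et al. (2023). Inequality (1) is a vector analogue of the VSTAT oracle of Feldman et al. (2017). The spectral truncation in Lemma A.1 is in the spirit of Frieze and Kannan (1999). We iterate it using the standard rectangle property of communication protocols.

## 5 Conclusion

We found the optimal round complexity of delayed aggregation with a black-box robust aggregator, down to within $\zeta^2/G$ of its error floor. The aggregator can withhold each new direction until about $\kappa G$ clients have seen it. Scalar reweighting is optimal among all forms of preprocessing, and near the floor it suffices to leave stale entries unchanged. Several local steps per round, and the rate near the breakdown point, remain open in this model.

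## Appendix A. Useful Lemmas

**Lemma A.1 (Two minorities).** *Let $\omega,\varrho\in(0,1)$ and $\kappa\le1$. There is an integer $M$, with $\log M$ polynomial in $1/\omega$ and $1/\varrho$, such that the following holds in every dimension. For any independent, finitely supported random vectors $a,b$, there are two messages with at most $M$ values each. One is a function of $a$ and the other a function of $b$. Together they determine a vector $w$ such that, with probability at least $1-\varrho$,*
$$\|a+b-w\|^2+\kappa\|a+b\|^2\le(1+\kappa+\omega)(\|a\|^2+\|b\|^2).\tag{2}$$

*Proof.* Put $\nu=\omega/4$. Call the pair *balanced* if $\min\{\|a\|,\|b\|\}>\nu\max\{\|a\|,\|b\|\}$. An unbalanced pair has $\|a+b\|^2\le(1+2\nu)(\|a\|^2+\|b\|^2)$, so it satisfies (2) with $w=0$.

*Scales.* A nonzero vector has scale $k\in\mathbb Z$ if its norm lies in $[\nu^{-k},\nu^{-k-1})$. Call a scale *common* for $a$ if its probability is at least $\varrho/12$, and likewise for $b$. The scales of a balanced pair differ by at most one. Conditioning on $b$, the probability that the pair is balanced and the scale of $a$ is uncommon is at most $3\varrho/12$. The same holds with $a,b$ exchanged. We discard these two events.

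*Directions.* Let $\hat a,\hat b$ be the normalized vectors, with $\hat0=0$. The matrix $\mathbb E\,\hat a\hat a^\top$ has trace at most one. Let $P$ project onto its eigenvectors with eigenvalue at least $\nu^2\varrho/2$. Then $\operatorname{rank}P\le2/(\nu^2\varrho)$, and independence gives $\mathbb E\langle P^\perp\hat a,P^\perp\hat b\rangle^2\le\nu^2\varrho/2$. By Markov's inequality, outside an event of probability at most $\varrho/2$,
$$|\langle P^\perp a,P^\perp b\rangle|\le\nu\|a\|\|b\|.$$
We discard that event too.

*Messages.* If $a$ is zero or has an uncommon scale, its message is blank. Otherwise the message gives its scale $k$ and a point $\tilde a$ with $\|\tilde a-Pa\|\le\nu\|a\|$. This point comes from a fixed $\nu^{1-k}$-net of the ball of radius $\nu^{-k-1}$ in the range of $P$. The message of $b$ is defined in the same way, with the same $P$. Thus
$$M\le1+\frac{12}\varrho\left(\frac3{\nu^2}\right)^{2/(\nu^2\varrho)}.$$

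If either message is blank, set $w=0$. The pair is then unbalanced, so (2) holds. Otherwise set $w=\tilde a+\tilde b$. The left side of (2) equals
$$(1+\kappa)\|P^\perp(a+b)\|^2+\kappa\|P(a+b)\|^2+\|P(a+b)-w\|^2,$$
which is at most
$$(1+\kappa)(\|P^\perp a\|^2+\|P^\perp b\|^2)+2\kappa(\|Pa\|^2+\|Pb\|^2)+(2\nu+2\nu^2)(\|a\|^2+\|b\|^2).$$
Since $2\kappa\le1+\kappa$, this proves (2). ∎

A *secret* is a uniformly random $\theta\in\{\pm D^{-1/2}\}^D$. A vector $z$ *misses* $\theta$ if $\langle\theta,z\rangle\le\|z\|/4$. By Hoeffding's inequality, a fixed vector misses with probability at least $1-e^{-D/32}$.

**Lemma A.2 (Chain).** *There is an absolute constant $A\ge1$ with the following property. Given $L,s>0$ and secrets $\theta_1,\dots,\theta_K$, there are smooth functions $u,\psi$ of $z=(z_1,\dots,z_K)\in\mathbb R^{KD}$ such that:*

1. *$u$ is $L$-smooth and $u(0)-\min u\le AKs^2/L$.*
2. *$\|\nabla u(z)\|\ge s$ whenever $z_K$ misses $\theta_K$.*
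3. *$\|\nabla\psi\|^2\le A\min\{s^2,\|\nabla u\|^2\}$ everywhere.*
4. *If $z_k$ misses $\theta_k$ for all $k\ge j$, then for $\xi\in\mathbb R$ the gradient $\nabla(u+(\xi-1)\psi)(z)$ is given by a formula involving only the secrets $\theta_1,\dots,\theta_j$. For $\xi=0$, it does not involve $\theta_j$. If moreover $z_k=0$ for all $k\ge j$, its blocks after $j$ vanish, and block $j$ vanishes when $\xi=0$.*

*Proof.* Fix a smooth nondecreasing $\phi$ that is $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Define
$$\chi_j=\frac{\langle\theta_j,z_j\rangle}{\sqrt{1+\|z_j\|^2}},\qquad\phi_0=1,\qquad\phi_j=\phi(\chi_j),\qquad\Pi_j=\prod_{k>j}(1-\phi_k).$$
Before rescaling, let
$$u=\sum_{j=1}^K\left[\frac{\|z_j\|^2}{200}-\phi_{j-1}(1+\chi_j)\right],\qquad\psi=-\sum_{j=1}^K\phi_{j-1}\Pi_{j-1}\chi_j.$$

*Item 1.* We have $|\chi_j|<1$ and $\|\nabla\chi_j\|\le1$, and the Hessian of $\chi_j$ is bounded. The Hessian of $u$ is therefore block tridiagonal with bounded blocks, so its norm is at most an absolute constant $\ell_0$. Also, $u$ is coercive and $u(0)-\min u\le2K$.

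*Item 2.* Suppose $\chi_K<1/2$, and let $j$ be the first index with $\chi_j<1/2$. Then $\nabla_{z_j}u=z_j/100-\mu\nabla\chi_j$ for some $\mu\ge\phi_{j-1}=1$. With $N=\sqrt{1+\|z_j\|^2}$, we have $\nabla\chi_j=\theta_j/N-\chi_jz_j/N^2$. Hence
$$\langle\nabla\chi_j,\theta_j-z_j\rangle=\frac{1-\chi_j^2-\chi_j/N}N\ge\frac1{4N^3},$$
where for negative $\chi_j$ we use $1-\chi_j^2\ge N^{-2}$. It follows that
$$\langle-\nabla_{z_j}u,\theta_j-z_j\rangle\ge\frac1{4N^3}+\frac{\|z_j\|^2-\|z_j\|}{100}\ge\frac{1+\|z_j\|}{200}.$$
For the last step, the middle expression exceeds $0.019$ when $\|z_j\|\le2$, and its second term suffices otherwise. Thus $\|\nabla u\|\ge1/200$.

*Item 3.* Telescoping gives $\sum_{j=0}^k\phi_j\prod_{l=j+1}^k(1-\phi_l)=1$ for every $k$. Consequently,
$$|\partial\psi/\partial\chi_k|\le\phi_{k-1}\Pi_{k-1}+2\phi'(\chi_k)\Pi_k.$$
Since $\phi\ge0$, we have $(\phi')^2\le2\|\phi''\|_\infty\phi$. Together with $\sum_{k=0}^K\phi_k\Pi_k=1$, this gives $\|\nabla\psi\|^2\le2+16\|\phi''\|_\infty$. If $\chi_K\ge1/2$, then $\nabla\psi=0$, because every term contains $1-\phi_K$. Otherwise $\|\nabla u\|\ge1/200$.

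*Item 4.* For $k\ge j$, the function $\phi_k$ vanishes near $z$. After setting these functions to zero, the only term involving any of $\theta_j,\dots,\theta_K$ is $-\xi\phi_{j-1}\chi_j$.

Finally, replace $u(z)$ by $(L\rho^2/\ell_0)\,u(z/\rho)$ with $\rho=200\ell_0s/L$, and rescale $\psi$ in the same way. ∎

## Appendix B. Analysis of HoMA

Put $\beta=\alpha p$, $g_t=\nabla f(x^{t-1})$ and $d_t=\bar m^{t-1}-g_t$. In both ranges of $\alpha$, the conditional mean of $\bar m^t$ given the past is
$$\mu_t=(1-\beta)\bar m^{t-1}+\beta g_t.$$
Let $N_t=\mathbb E\|\bar m^t-\mu_t\|^2$, and let $V_t$ be the value of $V$ in round $t$. With sums over $1\le t\le T$, define
$$\Sigma_g=\sum\mathbb E\|g_t\|^2,\qquad\Sigma_m=\sum\mathbb E\|m^t\|^2,\qquad\Sigma_V=\sum\mathbb EV_t,$$
$$\Sigma_N=\frac1\beta\sum N_t,\qquad\Sigma_d=\sum\mathbb E\|d_t\|^2+\frac1\beta\mathbb E\|d_{T+1}\|^2.$$
These quantities are finite by induction on $t$.

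### B.1 Descent Lemma

Splitting the error by Young's inequality would multiply the floor by a constant. We avoid this by proving descent in terms of $\|\bar m^t\|^2$ and then telescoping.

**Lemma B.1.** $\Sigma_g+16\Sigma_d\le\kappa\Sigma_V+42\Sigma_N+60LF^0/\beta$.

*Proof.* We have $\mathbb E\|\bar m^t-g_t\|^2=(1-\beta)^2\mathbb E\|d_t\|^2+N_t$ and $\|g_{t+1}-g_t\|\le\beta\|m^t\|/10$. Young's inequality with parameter $\beta$ gives
$$\mathbb E\|d_{t+1}\|^2\le(1-\beta)\mathbb E\|d_t\|^2+2N_t+\frac\beta{50}\mathbb E\|m^t\|^2.$$
Summing and using $\|d_1\|^2\le2LF^0$ yields
$$\Sigma_d\le2LF^0/\beta+2\Sigma_N+\Sigma_m/50.\tag{3}$$

Next,
$$\begin{aligned}2\langle g_t,m^t\rangle&=\|\bar m^t\|^2+\|m^t\|^2-\|m^t-\bar m^t\|^2-2\langle\bar m^t-g_t,m^t\rangle\\&\ge\|\bar m^t\|^2+\tfrac12\|m^t\|^2-\|m^t-\bar m^t\|^2-2\|\bar m^t-g_t\|^2.\end{aligned}$$
Insert this in the smoothness inequality, use (1) and $L\eta\le1/10$, and sum. With $F^T=\mathbb Ef(x^T)-f^*$, we obtain
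$$\sum\mathbb E\|\bar m^t\|^2+\frac25\Sigma_m+\frac{20LF^T}\beta\le\frac{20LF^0}\beta+\kappa\Sigma_V+2\Sigma_d+2\Sigma_N.\tag{4}$$

Finally,
$$\mathbb E\|\bar m^t\|^2\ge\mathbb E\|\mu_t\|^2=\mathbb E\left[(1-\beta)\|\bar m^{t-1}\|^2+\beta\|g_t\|^2-\beta(1-\beta)\|d_t\|^2\right].$$
Sum this, divide by $\beta$, and use $\mathbb E\|\bar m^T\|^2\le2\mathbb E\|d_{T+1}\|^2+4LF^T$. The result is
$$\Sigma_g\le\sum\mathbb E\|\bar m^t\|^2+2\Sigma_d+4LF^T/\beta.\tag{5}$$
Adding (4), (5) and twenty times (3) proves the lemma. ∎

### B.2 Aggregation Error

*Proof of Theorem 3.1.* The honest entries are independent given the past. Hence $N_t$ is $G^{-2}$ times the sum of their expected conditional variances.

*Case $\alpha\le1$.* Put $Z=T\zeta^2+B^2\Sigma_g$. Since $V_t\le\frac1G\sum_{i\in\mathcal G}\|m_i^t-\bar m^{t-1}\|^2$, convexity of the squared norm gives
$$\mathbb EV_t\le(1-\beta)\mathbb EV_{t-1}+\beta\,\mathbb E\left[\zeta^2+B^2\|g_t\|^2+\|d_t\|^2+\alpha\sigma^2\right].$$
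Thus $\Sigma_V\le Z+\Sigma_d+\alpha\sigma^2T$. Bounding each variance by $\mathbb E\|m_i^t-m_i^{t-1}\|^2$ gives
$$N_t\le\frac{\alpha\beta}G\,\mathbb E\left[\|d_t\|^2+2(\zeta^2+B^2\|g_t\|^2)+2V_{t-1}+\sigma^2\right].$$
Thus $\Sigma_N\le\frac\alpha G(3\Sigma_d+4Z+3\sigma^2T)$. Substitute both bounds in Lemma B.1. The coefficient of $\Sigma_d$ on the right is at most $1+126/G\le16$, so that term cancels. Dividing by $T$ gives the claim.

*Case $\alpha>1$.* Put $W=T(\zeta^2+\sigma^2)+(1+B^2)\Sigma_g$ and $U_t=\frac1G\sum_{i\in\mathcal G}\mathbb E\|m_i^t\|^2$. Since $(1-p)\lambda^2\le1-\beta$,
$$U_t\le(1-\beta)U_{t-1}+\alpha\beta\left(\zeta^2+\sigma^2+(1+B^2)\mathbb E\|g_t\|^2\right).$$
Thus $\Sigma_V\le\sum U_t\le\alpha W$. Each variance is at most
$$\mathbb E\|m_i^t-\lambda m_i^{t-1}\|^2\le2p\,\mathbb E\left[\alpha^2\|\nabla f_i(x^{t-1};\xi_i^t)\|^2+\|m_i^{t-1}\|^2\right].$$
Thus $\Sigma_N\le4\alpha W/G$, and Lemma B.1 gives the claim. ∎

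### B.3 Final Bound

*Proof of the upper bound in Theorem 3.3.* Take $T=\lceil240LF^0/(\alpha p\Delta)\rceil$, so the first term in Theorem 3.1 is at most $\Delta/4$. The right side of that theorem is affine in $\mathcal R$ with positive intercept. It therefore suffices to show that it is at most $\epsilon^2$ at $\mathcal R=\epsilon^2$.

Write $\zeta_\epsilon^2=\zeta^2+B^2\epsilon^2$. By the definition of $\epsilon_*$,
$$\kappa\zeta_\epsilon^2=\epsilon^2-(1-\kappa B^2)\Delta\le\epsilon^2-\Delta/2.\tag{6}$$

If $\alpha>1$, the second term in Theorem 3.1 is at most $169\alpha\Lambda\epsilon^2\le\epsilon^2/2$, which suffices.

Let $\alpha\le1$. Then $\alpha\bar\kappa\sigma^2\le169\Delta/5000$. Moreover, $\alpha\zeta_\epsilon^2/G\le6\Delta/5000$, as the following two cases show.

- If $\Delta\ge\epsilon_*^2$, then $\alpha\zeta_\epsilon^2/G\le\alpha\Lambda\epsilon^2\le2\Delta/5000$.
- If $\Delta<\epsilon_*^2$, the identity in (6) gives $\Lambda\ge1/2$, so $\alpha\le2/5000$. Also $\zeta_\epsilon^2\le\zeta^2+2B^2\epsilon_*^2\le3\zeta^2\le3G\Delta$.

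The right side is thus at most $\Delta/4+\epsilon^2-\Delta/2+1177\Delta/5000\le\epsilon^2$. ∎

## Appendix C. Analysis of the Lower Bounds

All instances in this appendix start at $x^0=0$. Put $\gamma=\kappa/(1+\kappa)\le1/2$.

### C.1 Hiding Minorities

Let $H,I\subset\mathcal G$ be disjoint sets of size at most $h$ that do not cover $\mathcal G$. Let $m_\circ$ be the mean of the other honest entries, and define
$$a=\sum_{i\in H}(m_i-m_\circ),\qquad b=\sum_{i\in I}(m_i-m_\circ).$$
Then $\bar m=m_\circ+(a+b)/G$. For $h\ge1$, the Cauchy–Schwarz inequality gives
$$G^2V\ge\frac Gh(\|a\|^2+\|b\|^2)-\|a+b\|^2.$$
Call an answer *valid* if $\|\hat m-\bar m\|^2\le\kappa V$. The answer $m_\circ+w/G$ is therefore valid whenever
$$\|a+b-w\|^2+\kappa\|a+b\|^2\le\frac{\kappa G}h(\|a\|^2+\|b\|^2).\tag{7}$$

For a secret $\theta_0$ and $r\ge0$, define on $\mathbb R^D$
$$v(y)=\int_0^{\|y-2r\theta_0/L\|}\min\{L\tau,r\}\,d\tau.$$
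This Huber function is $L$-smooth, with $\|\nabla v\|\le r$ and $v(0)-\min v=3r^2/(2L)$. If $y$ misses $\theta_0$, then $\|y-2r\theta_0/L\|^2\ge\frac{15}{16}(2r/L)^2$, so $\|\nabla v(y)\|=r$.

*Proof of Proposition 3.2.* Give a set $H$ of $h$ clients the loss $(G/h)v$, and give the others zero. Then $f=v$. The heterogeneity is $\|\nabla v\|^2/\kappa'$, which satisfies Assumption 2.3 by the hypothesis on $r$. With $I=\emptyset$ and $w=0$, inequality (7) holds because $h\le\gamma G$. The aggregator can thus always return $m_\circ$, which makes the output independent of $\theta_0$. Its expected error, averaged over $\theta_0$, is at least $(1-e^{-D/32})r^2$. Let $D\to\infty$. ∎

### C.2 The Hard Instance

We now prove the lower bound in Theorem 3.3. With $A$ from Lemma A.2, set
$$c_0=\frac1{112A},\qquad s^2=56\Delta,\qquad K=\left\lfloor\frac{c_0LF^0}\Delta\right\rfloor,\qquad h=\left\lfloor\gamma G-\frac12\right\rfloor,\qquad\kappa'=\frac h{G-h}.$$
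Then $K\ge1$ and $0\le h<G/2$. We also have $h+1\ge\frac23\gamma G\ge\kappa G/3$ and $0\le\kappa-\kappa'\le6/G$. If $h\ge1$, then
$$\frac{\kappa G}h\ge(1+\kappa)\left(1+\frac1{2h}\right)\ge1+\kappa+\frac1G.\tag{8}$$

We reserve a part $\zeta_1^2$ of the heterogeneity for the chain.

- **Far case, $\Delta\ge\epsilon_*^2$.** Let $H=\emptyset$, $r=0$ and $\zeta_1=\zeta$.
- **Near case, $\Delta<\epsilon_*^2$.** Let $|H|=h$, $\zeta_1^2=\Delta/(2\kappa)\le\zeta^2$ and $r^2=\kappa'(\zeta^2-\zeta_1^2)/(1-\kappa'B^2)$.

On $[0,\kappa]$, the map $x\mapsto x/(1-xB^2)$ is $4$-Lipschitz and at most $2\kappa$. In the near case, it follows that
$$r^2\ge\epsilon_*^2-24\zeta^2/G-\Delta\ge\epsilon_*^2-25\Delta.$$
In both cases, therefore,
$$r^2+s^2/2\ge\epsilon^2+2\Delta.\tag{9}$$

Draw independent secrets $\theta_0,\dots,\theta_K$. Choose a set $J\subseteq\mathcal G\setminus H$ of size $qG$ and a probability $q'$. For $i\in J$, the sample $\xi$ equals $1/(qq')$ with probability $q'$ and is zero otherwise. For $i\notin J$, it is always zero. Define
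$$f_i(y,z;\xi)=\frac Gh\mathbf 1\{i\in H\}\,v(y)+u(z)+(\xi-1)\psi(z),$$
omitting the first term when $H$ is empty. Then $f=v+u$ is $L$-smooth, and its initial gap is at most $3\epsilon^2/(2L)+F^0/2\le F^0$.

The heterogeneity in $y$ is at most $\zeta^2-\zeta_1^2+B^2\|\nabla v\|^2$, by the choice of $r$. The heterogeneity in $z$ is $(1/q-1)\|\nabla\psi\|^2$. By Lemma A.2(3), Assumptions 2.2 and 2.3 hold if
$$\frac1{q^2}\left(\frac1{q'}-1\right)\le\frac{\sigma^2}{As^2},\qquad\frac1q-1\le Y:=\frac1A\left(\frac{\zeta_1^2}{s^2}+B^2\right).$$

By (6), $B^2+\zeta^2/\epsilon^2\le1/\kappa\le G$. In both cases this gives $c_0(B^2+\zeta^2/\epsilon^2)\le Y\le G$. In the near case, also $Y\ge c_0/\kappa\ge1$. Hence both of the following choices are admissible.

- Take $|J|=\lceil G/(1+Y)\rceil$ and $q'=1$. Then $1/q\ge(1+Y)/3$.
- Take $J=\mathcal G\setminus H$ and $1/q'=1+\sigma^2/(4As^2)$.

We use the one with smaller $qq'$, so that
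$$\frac\kappa{qq'}=\Omega(\Lambda).\tag{10}$$

### C.3 The Aggregator

**Releases.** Maintain an index $j$, initially $1$, and a set $I$ of *informed* clients, initially empty. In each round, add to $I$ every sampled honest client that draws $\xi\ne0$. If then $|I|>h$, *release* $\theta_j$, increase $j$ by one and empty $I$. This happens before the round's aggregator calls. After $K$ releases, keep $I$ empty. The secret $\theta_0$ is never released.

Fix the method's seed, the sample sets and all draws of $\xi$. The release schedule is now fixed, and only the secrets are random.

**Virtual run.** In this run, a client computes its $z$-gradient from the formula in Lemma A.2(4), using the value of $j$ at the start of the round. After $K$ releases it uses the true gradient. Its $y$-gradient is always the true one.

The run keeps a *transcript* consisting of the released secrets and two messages per call. We maintain two properties by induction.

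1. The transcript determines the public history.
2. The secrets are independent conditionally on the transcript.

Consider a call. The entries of honest clients outside $H\cup I$ are functions of the transcript, and hence so is $m_\circ$. Given the transcript, the vector $a$ of Section C.1 depends only on $\theta_0$, and $b$ depends only on $\theta_j$.

Put $\varrho_0=\Delta/(2\epsilon^2)$. Apply Lemma A.1 to the conditional laws of $a,b$, with $\omega=1/G$ and $\varrho=\varrho_0/(2QT)$. Append its two messages to the transcript and answer $m_\circ+w/G$. This preserves the first property. Each message, and each release, is a function of the earlier transcript and a single secret. The set of secrets consistent with a transcript is therefore a product set, which preserves the second property.

By (2), (7) and (8), each answer is valid with conditional probability at least $1-\varrho$. If $h=0$, it is the exact mean. Thus all answers are valid with probability at least $1-\varrho_0/2$.

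**The secrets are missed.** Consider a query point, or the output, chosen while $\theta_k$ is unreleased. Fix all other secrets. As $\theta_k$ varies, the transcript takes at most $M^{2QT}$ values, and so does this point. Its corresponding block therefore fails to miss $\theta_k$ with probability at most $M^{2QT}e^{-D/32}$. Choose $D$ so that
$$(K+1)(nT+1)M^{2QT}e^{-D/32}\le\varrho_0/2.$$
This is possible because $M$ does not depend on $D$. A dimension polynomial in $n$, $Q$, $T$ and $LF^0/\Delta$ suffices.

**Real run.** The real aggregator simulates the virtual run. It returns the virtual answer if that answer is valid for the actual entries, and returns $\bar m$ otherwise. It is always valid and uses no future samples or noise.

With probability at least $1-\varrho_0$, all virtual answers are valid and all virtual points miss the unreleased secrets. On this event, Lemma A.2(4) and induction show that the two runs coincide.

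### C.4 Final Bound

Each release requires at least $h+1\ge\kappa G/3$ new nonzero draws. The expected number of such draws in $T$ rounds is $TpGqq'$. There is also at most one release per round. Suppose that
$$T\le\frac K2\max\left\{1,\frac\kappa{3pqq'}\right\}.\tag{11}$$
By Markov's inequality, $\theta_K$ remains unreleased with probability at least $1/2$.

On the event from Section C.3, the output has $\|\nabla v\|=r$. If $\theta_K$ is unreleased, it also has $\|\nabla u\|\ge s$. That event has probability at least $1-\varrho_0$ for every fixed seed, sample sequence and noise sequence. By (9),
$$\mathbb E\|\nabla f(\hat x)\|^2\ge(1-\varrho_0)\left(r^2+\frac{s^2}2\right)\ge\left(1-\frac\Delta{2\epsilon^2}\right)(\epsilon^2+2\Delta)>\epsilon^2.$$
The same strict inequality holds for some fixed choice of the secrets. Hence $T^\star(\epsilon)$ exceeds the right side of (11). Together with (10), this proves Theorem 3.3. ∎

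An initial round of full participation, as in DeMoA, would add at most one release to this count and change only the constants.

### C.5 Standard Aggregators

*Proof of Proposition 3.4.* Use the far-case instance with $\Delta=\epsilon^2$, and use the release threshold $h=\delta n$. Now $Y\le1/\delta\le2G$, so the first choice of $J$ has $1/q\ge(1+Y)/4$. Each release needs more than $\delta G$ nonzero draws. By the count in Section C.4, it suffices to show that the output misses $\theta_K$ while it is unreleased, except with probability $\varrho_0=1/2$.

(a) Both aggregators return zero in any coordinate where at most $\delta n$ entries are nonzero. By Lemma A.2(4), only informed clients can have a nonzero block $j$, and no client has a nonzero later block. By induction, all answers and queries, and the output, vanish on the unreleased blocks. A zero block misses its secret.

(b) Zero the entries in $I$. The answer then involves no unreleased secret, so the argument for missing the secrets in Section C.3 applies with $M=1$.

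It remains to check robustness. Allouah et al. (2023a) prove that the trimmed mean removing $k$ values per side satisfies (1) on every outcome, for every set of $n-k$ entries, with coefficient
$$\frac{6k}{n-2k}\left(1+\frac k{n-2k}\right).$$
For $k=2\delta n$, this is at most $36\delta$.

Given any set $S$ of $G$ clients, choose $S'\subseteq S$ consisting of $n-2\delta n$ entries that were not zeroed. Write $\bar m_S$ and $V_S$ for the mean and variance of the original entries in $S$. Then
$$V_{S'}\le\frac{|S|}{|S'|}V_S,\qquad\|\bar m_{S'}-\bar m_S\|^2\le\frac{|S|-|S'|}{|S'|}V_S.$$
The triangle inequality gives $\|\hat m-\bar m_S\|^2=O(\delta)V_S$. ∎

## Appendix D. Analysis of DeMoA

*Proof of Proposition 2.6.* Put $\beta=\alpha p$, $t_0=\lceil1/\beta\rceil$ and $L'=L\min\{1,1/(\beta T)\}$. On $\mathbb R^4$, let
$$f(x)=\tfrac12(Lx_1^2+Lx_2^2+L'x_3^2),\qquad f_i(x)=f(x)+a_ix_4,$$
where the numbers $a_i$ have mean zero and mean square $\zeta^2$. Start at a point where
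$$\nabla f(x^0)=\left(\sqrt\kappa\,\zeta,\ \sqrt{\alpha\kappa/10}\,\zeta,\ \sqrt{L'F^0},\ 0\right).$$
The initial gap is at most $1.1\kappa\zeta^2/(2L)+F^0/2\le F^0$.

The fourth coordinate of $m_i^t$ is $a_iW_i^t$. The weights $W_i^t$ are independent across clients, with mean one and variance
$$v_t=\alpha^2p(1-p)\sum_{k=0}^{t-2}(1-\beta)^{2k}.$$
For $t>t_0$, we have $v_t\ge\alpha(1-e^{-2})/4\ge\alpha/5$. Moreover,
$$\mathbb EV_t\ge\zeta^2\left(1+(1-1/G)v_t\right).$$
This is always at least $\zeta^2$, and it is at least $\zeta^2(1+\alpha/10)$ for $t>t_0$.

Let the aggregator return $\bar m^t-b_t$ for a deterministic vector $b_t$. This vector agrees with $\mathbb E\bar m^t$ in the first coordinate in every round, and in the second coordinate when $t>t_0$. Its other coordinates are zero.

The expected dynamics are linear, and $\mathbb E\bar m^t$ is a convex combination of earlier expected gradients. By induction, each of the first three coordinates of both vectors stays between zero and its value in $\nabla f(x^0)$. More precisely, the expected gradient behaves as follows.

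- Its first coordinate never changes.
- Its second coordinate loses at most a fraction $t_0\eta L\le2/9$.
- Its third coordinate loses at most a fraction $T\eta L'\le1/9$.

It follows that $\|b_t\|^2\le\kappa\,\mathbb EV_t$, so (1) holds. By Jensen's inequality,
$$\mathbb E\|\nabla f(x^t)\|^2\ge\kappa\zeta^2+\frac{\alpha\kappa\zeta^2}{20}+\frac{LF^0}2\min\left\{1,\frac1{\alpha pT}\right\}.$$
If $\alpha pT\le1$, the claim is immediate. Otherwise, apply the inequality of arithmetic and geometric means to the last two terms. ∎
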